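\documentclass[12pt,reqno]{article}
\usepackage[letterpaper,margin=1.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb R}
\newcommand{\bN}{\mathbb N}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathscr V}
\newcommand{\bk}{\mathbf k}
\newcommand{\pp}{\mathsf p}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

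\begin{document}
\title{On the identifiability and the optimal estimation of the link function of rough stochastic volatility models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In [Han \& Schied, 2025, \textit{arXiv 2504.09276}], the variance of an asset is an unknown function $g$ of a fractional process $X$, and the link function $g$ is a nuisance parameter. We ask whether $g$ can be recovered when $X$ solves a stochastic Volterra equation whose coefficients and Hurst parameter $H$ are unknown as well. We prove that this is possible if and only if $H<1/2$. In that case, we estimate $g$ from $N$ observations of the integrated variance at the rate $N^{-(1/2-H)+\varepsilon}$ and, in the absence of leverage, from $N$ prices at the rate $N^{-(1-2H)/(4H+2)+\varepsilon}$. Both exponents are optimal. A slower polynomial rate holds under arbitrary leverage. In particular, one price path on a bounded time interval distinguishes the rough Heston model from every rough model with a Gaussian factor and a smooth increasing link function.
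\end{abstract}

\section{Introduction and statement of the main results}

Consider an asset whose price satisfies
\[
dS_t=\sqrt{V_t}\,S_t\,dB_t
\]
for a Brownian motion $B$ and a continuous variance process $V$. Following Gatheral, Jaisson and Rosenbaum \cite{GJR}, one commonly builds $V$ from a fractional process with a small Hurst parameter. There are two competing constructions. The rough fractional stochastic volatility model \cite{GJR} and the rough Bergomi model \cite{BFG} apply a nonlinear function to a Gaussian process. The rough Heston model \cite{ER} puts the nonlinearity into the coefficient of the noise. Both mechanisms are present in the model
\begin{equation}\label{model}
V_t=g(X_t),\qquad X_t=x_0+\int_0^tK(t-s)\Big(b_s\,ds+\sqrt{a(X_s)}\,dW_s\Big),\qquad 0\le t\le1,
\end{equation}
where $K(t)=t^{H-1/2}\one_{\{t>0\}}/\Gamma(H+\frac12)$ and $H\in(0,1)$. We call $g$ the \emph{link function} and make the following standing assumptions.
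\begin{itemize}
\item The functions $a$ and $g$ belong to $C^\infty(\bR)$ and satisfy $g'>0$ and $a(x_0)>0$.
\item The processes $B$ and $W$ are Brownian motions in a common filtration. The drift $b$ is progressively measurable, and $\int_0^1b_s^2\,ds<\infty$ $\bP$-a.s.
\item The process $X$ is a continuous adapted solution with $a(X_t)\ge0$. Whenever prices are considered, $V_t\ge0$. Uniqueness of the solution is not required.
\end{itemize}
The rough Heston model has $g(x)=x$ and $a(x)=\nu^2x$. The rough Bergomi model with flat forward variance has $g(x)=e^x$, constant $a$, and $b_t$ proportional to $t^{H-1/2}$.

The process $V$ is latent. At best, one has discrete observations of the integrated variance
\[
Y_t=\langle\log S\rangle_t=\int_0^tg(X_s)\,ds.
\]
The statistical literature has concentrated on $H$. Parametric estimators are given in \cite{Bolko,FTW} and pathwise ones in \cite{ContDas,HS1}. Chong et al.\ obtain the optimal rate $N^{-1/(4H+2)}$ from $N$ prices, for the exponential of a fractional Brownian motion in \cite{ChongMinimax} and for a variance that is itself a Volterra process in \cite{ChongCLT}. Our starting point is the work of Han and Schied \cite{HS2}. They take a drifted fractional Brownian motion $X$ and an \emph{unknown} function $g\in C^2(\bR)$, and they estimate $H<1/2$ from $N$ values of $Y$ at the almost sure rate $N^{-H/2}\sqrt{\log N}$.

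In the models of \cite{ChongCLT,ChongMinimax,HS2}, the place of the nonlinearity is decided in advance. We ask whether the data can decide it. That is, can $g$ be separated from $a$ when both are unknown? Classification among a few parametric models has been studied numerically \cite{Bures}, but we know of no earlier answer to this question.

An affine change of $X$ can always be compensated by a change of $g$, $a$ and $b$. We therefore consider the following functions of the variance level, which are invariant under increasing affine changes:
\begin{equation}\label{invariants}
\kappa:=\frac{g''}{(g')^2}\circ g^{-1},\qquad \alpha:=\big((g')^2a\big)\circ g^{-1},\qquad \beta:=\big((g')^3aa'\big)\circ g^{-1}.
\end{equation}
Knowing $\kappa$ amounts to knowing the link function, because $g^{-1}(v)$ is an affine function of
\begin{equation}\label{link from kappa}
\int_{V_0}^v\exp\Big(-\int_{V_0}^w\kappa(u)\,du\Big)\,dw.
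\end{equation}
We have $\kappa=0$ in the rough Heston model and $\kappa(v)=1/v$ in the rough Bergomi model. The function $\alpha$ is the squared volatility of $V$. Its estimation is a classical problem for $H=1/2$; see, e.g., \cite{CGR}. It does not determine $\kappa$. For instance, $g(x)=x$ and $a(x)=\nu^2x^2$ give the same $\alpha$ as a rough Bergomi model. The missing information is contained in $\beta$, since differentiating $\alpha$ yields
\begin{equation}\label{kappa formula}
2\alpha^2\kappa=\alpha\alpha'-\beta.
\end{equation}

For $H=1/2$, It\^o's formula moves the nonlinearity freely between $g$ and $a$. Our first result says that the same is true for every larger $H$.

\begin{theorem}\label{thm smooth}
Let $1/2\le H<1$, and let $\phi$ be an increasing $C^\infty$-diffeomorphism of $\bR$. Then $\phi(X)$ solves the Volterra equation in \eqref{model} with initial value $\phi(x_0)$, with the same $W$, with $((\phi')^2a)\circ\phi^{-1}$ in place of $a$, and with another drift satisfying our assumptions. Hence the same process $V$ also has the link function $g\circ\phi^{-1}$.
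\end{theorem}

So for $H\ge1/2$, even continuous observation says nothing about $\kappa$. For $H<1/2$, the situation is the opposite. Let $A_{n,i}:=2^n(Y_{i2^{-n}}-Y_{(i-1)2^{-n}})$ and
\begin{equation}\label{statistics}
T_{n,r}(f):=2^{-n}\sum_{i=2}^{2^n}f\Big(\frac{A_{n,i-1}+A_{n,i}}2\Big)\big(A_{n,i}-A_{n,i-1}\big)^r,\qquad r\in\{0,2,3\}.
\end{equation}
We will show that, for smooth $f$ and with probability one,
\[
2^{2Hn}T_{n,2}(f)\longrightarrow c_2(H)\int_0^1(f\alpha)(V_t)\,dt\quad\text{and}\quad 2^{4Hn}T_{n,3}(f)\longrightarrow c_3(H)\int_0^1(f\beta)(V_t)\,dt,
\]
where, with $\Psi(\lambda):=2(1-\cos\lambda)/\lambda$,
\begin{equation}\label{constants}
\begin{split}
c_2(H)&:=\frac1\pi\int_0^\infty\frac{\Psi(\lambda)^2}{\lambda^{2H+1}}\,d\lambda,\\
c_3(H)&:=\frac{3\cos(\pi H)}{2\pi^2}\int_0^\infty\!\!\int_0^\infty\frac{\Psi(\lambda_1)\Psi(\lambda_2)\Psi(\lambda_1+\lambda_2)}{(\lambda_1\lambda_2)^{H+1/2}(\lambda_1+\lambda_2)^{2H+1}}\,d\lambda_1\,d\lambda_2.
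\end{split}
\end{equation}
Both constants are smooth and strictly positive on $(0,1/2)$, and $c_3$ vanishes at $H=1/2$. The sum of signed cubes changes its sign under time reversal. Thus a nonconstant coefficient $a$ gives a rough path a direction of time that is visible at small scales, whereas a nonlinear link function does not.

For small $H$, the two limits are approached too slowly for our purpose. We therefore combine several levels $n$. Let $\Theta$ be the shift $\Theta T_{n,r}:=T_{n-1,r}$, which acts on the statistics \eqref{statistics} only. Put $c_0:=1$ and $(j_0,j_2,j_3):=(0,1,2)$.

\begin{definition}\label{def estimator}
Fix $q\in\bN$ and $\varepsilon\in(0,1/2)$.
\begin{enumerate}
\item[(a)] Let $\wh z_n$ be the real root of the polynomial $y\mapsto\prod_{j=1}^q(\Theta-y^j)T_{n,2}(1)$ that is closest to $T_{n-1,2}(1)/T_{n,2}(1)$, and let $\wh H_n:=\frac12\log_2\wh z_n$.
\item[(b)] For $r\in\{0,2,3\}$, let
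\[
\wt T_{n,r}(f):=\frac{\wh z_n^{\,j_rn}}{c_r(\wh H_n)}\prod_{j=j_r+1}^{j_r+q-1}\frac{\Theta-\wh z_n^{\,j}}{\wh z_n^{\,j_r}-\wh z_n^{\,j}}\;T_{n,r}(f).
\]
\item[(c)] Let $\wh\alpha_n$ and $\wh\beta_n$ be the polynomials of degree at most $d_n:=\lceil2^{\varepsilon n/(40q)}\rceil$ such that
\[
\wt T_{n,0}(\wh\alpha_np)=\wt T_{n,2}(p)\quad\text{and}\quad\wt T_{n,0}(\wh\beta_np)=\wt T_{n,3}(p)
\]
for all polynomials $p$ of degree at most $d_n$. The \emph{link estimator} is $\wh\kappa_n:=(\wh\alpha_n\wh\alpha_n'-\wh\beta_n)/(2\wh\alpha_n^2)$.
\end{enumerate}
A quantity that is not well defined is set to zero.
\end{definition}

The link function can only be learned at the levels that $V$ visits. We write $\cV:=\{V_t:0\le t\le1\}$. Here is our main result.

\begin{theorem}\label{thm main}
Let $H<1/2$ and $q\ge1/(4H)$. With probability one, we have $|\wh H_n-H|=\cO(n^22^{-n/2})$,
\[
\sup_\cV|\wh\alpha_n-\alpha|=\cO\big(2^{-(\frac12-\varepsilon)n}\big),\qquad\sup_\cV|\wh\beta_n-\beta|=\cO\big(2^{-(\frac12-H-\varepsilon)n}\big),
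\]
and, for every compact set $\mathscr K\subset\cV\cap\{\alpha>0\}$,
\begin{equation}\label{main rate}
\sup_{\mathscr K}|\wh\kappa_n-\kappa|=\cO\big(2^{-(\frac12-H-\varepsilon)n}\big).
\end{equation}
\end{theorem}

\begin{remark}
By \eqref{link from kappa}, the normalized inverse link function is estimated at the rate \eqref{main rate} on every such interval $\mathscr K$ containing $V_0$. The theorem also yields a specification test. If $\varepsilon<\frac12-H$, then almost surely, for all large $n$, the inequality $\max_i|\wh\beta_n(A_{n,i})|\le1/n$ holds if and only if $a$ is constant on the range of $X$. In the rough Heston model, we have $\beta(v)=\nu^4v$. The law of its variance is therefore singular to that of every rough model \eqref{model} with constant $a$, whatever the link function and the drift. In other words, there is no Lamperti transform for $H<1/2$.
\end{remark}

\begin{remark}
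The proof applies unchanged to the data from an interval $[t_0,1]$ with dyadic $t_0\in(0,1)$, provided that $a(X_{t_0})>0$. By the Mandelbrot--van Ness representation, fractional Brownian motion differs on such an interval from a multiple of $\int_0^tK(t-s)\,dW_s$ by a smooth function that is known at time zero. This function can be absorbed into $b$. In this sense, the rough models of \cite{HS2} with smooth $g$ and $g'>0$ form the case of constant $a$.
\end{remark}

Next, we replace the integrated variance by discretely observed prices.

\begin{theorem}\label{thm prices}
Let $H<1/2$, $q\ge1/(4H)$ and $\varepsilon\in(0,1/2)$. There are estimators $\wh\kappa^S_m$, computed from $q$, $\varepsilon$ and $(S_{l2^{-m}})_{0\le l\le2^m}$, such that almost surely, for all $\mathscr K$ as above,
\[
\sup_{\mathscr K}|\wh\kappa^S_m-\kappa|=\cO\Big(2^{-(\frac{1-2H}{4H+4}-\varepsilon)m}\Big).
\]
No assumption on the dependence between $B$ and $W$ is needed. If $B$ is independent of $(X,b,W)$, a modified estimator has the almost sure rate $\cO\big(2^{-(\frac{1-2H}{4H+2}-\varepsilon)m}\big)$.
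\end{theorem}

Finally, the exponents $\frac12-H$ and $\frac{1-2H}{4H+2}$ cannot be improved, even if $H$, $\alpha$ and the drift are known.

\begin{theorem}\label{thm lower}
Let $H<1/2$. There exist $c>0$ and a smooth family of models $(\bP_\theta)_{0\le\theta\le c}$ of the form \eqref{model} with the following properties. All of them have a positive link function, $b=0$, $B$ independent of $(X,W)$, and the same $V_0$ and $\alpha$. Under $\bP_\theta$, we have $\kappa(V_0)=\theta$. Moreover, every real-valued estimator $\wh\theta$ satisfies
\[
\max_{\theta\in\{0,\theta_*\}}\bP_\theta\big(|\wh\theta-\theta|\ge\theta_*/2\big)\ge\frac14
\]
in each of the following two cases:
\begin{enumerate}
\item[\rm(a)] $\wh\theta$ is a function of $(Y_{i2^{-n}})_{0\le i\le2^n}$, and $\theta_*=c\,2^{-(\frac12-H)n}$;
\item[\rm(b)] $\wh\theta$ is a function of $(S_{l2^{-m}})_{0\le l\le2^m}$, and $\theta_*=c\,2^{-\frac{1-2H}{4H+2}m}$.
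\end{enumerate}
\end{theorem}

For $H=0.1$, the optimal exponents are $2/5$ and $1/3$. Both tend to zero as $H\uparrow1/2$, in agreement with Theorem~\ref{thm smooth}. We do not know the optimal exponent for prices with leverage, and we have not tried to remove $\varepsilon$ or to tune $d_n$ for finite samples.

Several ingredients have precedents. Third moments and the imaginary part of the bispectrum are classical diagnostics of time irreversibility \cite{HinichRothman,RamseyRothman}. A different time asymmetry of the rough Heston model, the Zumbach effect, is computed in \cite{Zumbach}; it involves returns and vanishes without leverage. For the exponential of fractional Brownian motion, quadratic statistics are expanded in powers of $2^{-2Hn}$ in \cite[Proposition 5]{ChongMinimax}, and biases are cancelled across window sizes in \cite{ChongCLT}. We apply It\^o's formula to a Volterra process by freezing the time argument of the kernel, as in \cite{ViensZhang}. The freezing of coefficients in Lemma~\ref{lemma defect} is an elementary form of the local expansions in \cite{BFGMS}.

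\section{Proof of Theorem \ref{thm main}}\label{sec main}

We begin with a localization, which is valid for all $H\in(0,1)$. For $L>|x_0|$, let $\tau_L$ be the minimum of $1$ and the first time at which $|X_t|\ge L$ or $\int_0^tb_s^2\,ds\ge L$. The events $\Omega_L:=\{\tau_L=1\}$ increase to a set of full measure, so it suffices to argue on one of them. Put
\[
M_t:=\int_0^{t\wedge\tau_L}\big(b_s\,ds+\sqrt{a(X_s)}\,dW_s\big).
\]
We redefine $X_t:=x_0+\int_0^tK(t-s)\,dM_s$ for $t\ge0$ and $X_t:=x_0$ for $t<0$. This does not change $X$ on $[0,\tau_L]$. We also alter $a$ and $g$ outside $[-L,L]$ so that they and all their derivatives are bounded.

We write $\|\cdot\|_p$ for the norm of $L^p(\bP)$ and $\|U\|_*:=\|U\one_{\Omega_L}\|_2$. The norm and inner product of $L^2(0,\infty)$ are $|\cdot|_2$ and $\langle\cdot,\cdot\rangle$. Kernels are functions on $(0,\infty)$, extended by zero. The inequalities of Burkholder--Davis--Gundy, Cauchy--Schwarz and Minkowski give, for progressively measurable $U$ and $p\ge2$,
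\begin{equation}\label{BDG}
\Big\|\int_0^\infty U_s\,dM_s\Big\|_p\le C\Big(\int_0^\infty\|U_s\|_p^2\,ds\Big)^{1/2}.
\end{equation}
For a mesh $h>0$, a kernel $k$, and $v\in\bR$, let
\[
I_t(k):=h^{H-1/2}\int_0^tk\Big(\frac{t-s}h\Big)\,dM_s,\qquad e_v(u):=K(u-v)-K(u)\quad(u>0).
\]
For a list $\bk=(k_1,\dots,k_r)$, let $I_t(\bk):=I_t(k_1)\cdots I_t(k_r)$. For $v\ge0$, we have
\begin{equation}\label{increments}
X_{t-vh}-X_t=I_t(e_v),\qquad|e_v|_2=Cv^H,\qquad\|I_t(k)\|_p\le Ch^H|k|_2.
\end{equation}
In particular, $\|X_t-X_s\|_p\le C|t-s|^H$, and $X$ is H\"older continuous of every order below $H$.

For the rest of this section, $H<1/2$. The proof has four steps.
\begin{itemize}
\item Lemma~\ref{lemma kernels} collects estimates for kernels that behave like increments of $K$.
\item Proposition~\ref{prop expansion} expands sums of products of increments in powers of $h^{2H}$, up to a relative error $h^{1/2}$.
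\item Lemma~\ref{lemma statistics} applies this to $T_{n,r}$ and computes the leading coefficients. This is where $g''$ cancels and $a'$ remains.
\item Lemma~\ref{lemma uniform} gives almost sure bounds that are uniform in the test function.
\end{itemize}

For $\ell\ge1$ and $u\ge0$, define
\[
[k]_\ell:=\ell^{-H}|k|_2+\ell^{-1}\sup_{v\ge2\ell}v^{3/2-H}|k(v)|,\qquad k^u:=k(u+\cdot),\qquad\ell_u:=\ell\vee u.
\]
The following notation describes the second-order terms in It\^o's formula. Given $\bk=(k_1,\dots,k_r)$ with $r\ge1$, put $k_0:=K$. A \emph{pair} $\pp$ is either $(i,i')$ with $0\le i<i'\le r$, in which case $w_\pp:=k_ik_{i'}$, or $(0,0)$, in which case $w_\pp:=K^2/2$. Let $o=o(\pp)\in\{0,1,2\}$ be the number of zeros in $\pp$. Let $\bk_\pp^u$ be the list of those $k_l^u$, $1\le l\le r$, whose index does not occur in $\pp$. It has length $r_\pp:=r-2+o$.

\begin{lemma}\label{lemma kernels}
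The following estimates hold with constants that do not depend on $\ell$, $u$ or the kernels.
\begin{enumerate}
\item[\rm(a)] $[k^u]_{\ell_u}\le C(\ell/\ell_u)[k]_\ell$ and $[e_{-u}]_{\ell_u}\le C$. Moreover, $[e_v]_\ell\le C$ for $0\le v\le\ell$.
\item[\rm(b)] $\sum_{i=0}^\infty|k\one_{[i,i+1]}|_2\le C\ell^{H+1/2}[k]_\ell$.
\item[\rm(c)] If $[k_i]_\ell\le1$ for $1\le i\le r$ and $\vartheta<r$, then $\int_0^\infty|w_\pp(u)|(\ell/\ell_u)^{r_\pp}\ell_u^{\vartheta-2H}\,du\le C\ell^\vartheta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $[k]_\ell=1$. Then $|k^u(v)|\le\ell(u+v)^{H-3/2}$ if $u+v\ge2\ell$. Thus $|k^u|_2\le C\ell u^{H-1}$ for $u\ge2\ell$, and $|k^u|_2\le\ell^H$ for all $u$. This gives the first estimate in (a). The other two follow from scaling and the mean value theorem.

In (b), the terms with $i<2\ell$ contribute at most $C\ell^{1/2}\ell^H$ by the Cauchy--Schwarz inequality. The others contribute at most $\ell\sum_{i\ge2\ell}i^{H-3/2}\le C\ell^{H+1/2}$, because $H<1/2$.

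In (c), we have $\int_0^{2\ell}|w_\pp|\le C\ell^{2H}$, and $\ell\le\ell_u\le2\ell$ on this range. For $u\ge2\ell$, we have $|w_\pp(u)|\le C\ell^{2-o}u^{2H-3+o}$, so that the integrand is at most $C\ell^ru^{\vartheta-r-1}$.
\end{proof}

We now define differential operators $\cD_j[\bk]$ for lists of length $r\ge0$ and integers $j$ with $2j<r+1/(2H)$. If $2j<r$, we put $\cD_j[\bk]:=0$. Let $k^{\times l}$ stand for $l$ copies of $k$. We put $\cD_0[\emptyset]f:=f$ and
\begin{align}
\cD_j[\emptyset]f&:=-\sum_{l\ge1}\frac1{l!}\int_0^1\cD_j[e_v^{\times l}]f^{(l)}\,dv,&&j\ge1,\label{rec0}\\
\cD_j[\bk]f&:=\sum_\pp\sum_{l\ge0}\frac1{l!}\int_0^\infty w_\pp(u)\,\cD_{j-1}[\bk_\pp^u,e_{-u}^{\times l}]\big(af^{(o+l)}\big)\,du,&&r\ge1.\label{rec1}
\end{align}
The sums are finite. In each term on the right, either $2j-r$ has decreased, or it is unchanged and $r$ has decreased by two. So the recursion terminates. For $r\ge1$, we have $2jH<rH+1/2<r$. Induction with Lemma~\ref{lemma kernels} (a) and (c) therefore shows that the integrals converge, that $\cD_j[\bk]$ has order at most $2j-r$, and that
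\begin{equation}\label{operator bound}
\sup_\bR|\cD_j[\bk]f|\le C\ell^{2jH}\|f\|_{C^{2j-r}}\prod_{i=1}^r[k_i]_\ell.
\end{equation}
These operators do not depend on $h$.

\begin{proposition}\label{prop expansion}
Let $r\ge0$, $0<\gamma\le1/2$ and $\vartheta:=rH+\gamma$. For $\bar t\in[0,1]$ and a translate $\mathbb G$ of $h\mathbb Z$, write $\Sigma[U]:=h\sum_{t\in\mathbb G\cap[0,\bar t]}U_t$. Then, for $f\in C_b^\infty(\bR)$ and $1\le\ell\le1/h$,
\[
\Big\|\Sigma\big[f(X)I(\bk)\big]-\sum_{j:\,2jH<\vartheta}h^{2jH}\int_0^{\bar t}\big(\cD_j[\bk]f\big)(X_t)\,dt\Big\|_*\le C(\ell h)^\vartheta\|f\|_{C^{\lceil\gamma/H\rceil+1}}\prod_{i=1}^r[k_i]_\ell,
\]
where $C$ does not depend on $h$, $\ell$, $\bar t$, $\mathbb G$, $f$ or $\bk$.
\end{proposition}

\begin{proof}
We normalize the norms of $f$ and of the $k_i$ to one and use lexicographic induction on $(\lceil\gamma/H\rceil,r)$.

Let first $r=0$. We may take $\ell=1$. By \eqref{increments},
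\[
\int_0^{\bar t}f(X_t)\,dt=\int_0^1\Sigma\big[f(X+I(e_v))\big]\,dv+\cO(h).
\]
We expand $f$ around $X$ and keep the terms $f^{(l)}(X)I(e_v)^l/l!$ with $lH<\gamma$. The remainder is $\cO(h^\gamma)$ in $L^2$. The term with $l=0$ gives $\Sigma[f(X)]$. To the terms with $l\ge1$, we apply the induction hypothesis with $\gamma-lH$ in place of $\gamma$. In view of \eqref{rec0}, this proves the claim. If $\gamma\le H$, there are no such terms, which starts the induction.

Now let $r\ge1$. Fix $t$ and write $u=(t-s)/h$. The processes
\[
X_s+I_s(e_{-u})=x_0+\int_0^sK(t-v)\,dM_v\quad\text{and}\quad I_s(k_i^u)=h^{H-1/2}\int_0^sk_i\Big(\frac{t-v}h\Big)\,dM_v
\]
are semimartingales in $s\in[0,t]$. On $\Omega_L$, It\^o's formula gives
\begin{equation}\label{Ito}
\begin{split}
f(X_t)I_t(\bk)={}&h^{H-1/2}\int_0^tU_{s,t}\,dM_s\\
&+h^{2H}\sum_\pp\int_0^{t/h}w_\pp(u)\Big(a(X)f^{(o)}\big(X+I(e_{-u})\big)I(\bk_\pp^u)\Big)_{t-uh}\,du,
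\end{split}
\end{equation}
where
\[
U_{s,t}=K(u)f'\big(X_s+I_s(e_{-u})\big)\prod_{l=1}^rI_s(k_l^u)+f\big(X_s+I_s(e_{-u})\big)\sum_{i=1}^rk_i(u)\prod_{l\ne i}I_s(k_l^u).
\]

Consider the stochastic integral in \eqref{Ito}. Since $\ell_uh\le1$, Lemma~\ref{lemma kernels} (a) yields
\[
\|I_s(k_l^u)\|_p\le C(\ell/\ell_u)(\ell_uh)^H\le C\min\{(\ell h)^H,\ell/\ell_u\}.
\]
Hence $\|U_{s,t}\|_2\le C(\ell h)^{(r-1)H}\omega(u)$, where $\omega(u):=K(u)\ell/\ell_u+\sum_{i=1}^r|k_i(u)|$ satisfies $[\omega]_\ell\le C$. The function $s\mapsto\sum_{t\in\mathbb G}\omega((t-s)/h)$ has period $h$. By Lemma~\ref{lemma kernels} (b), its norm in $L^2[0,1]$ is at most $C\ell^{H+1/2}$. We sum over $t$ first and then apply \eqref{BDG}. This shows that the stochastic integrals contribute at most
\[
Ch^{H+1/2}(\ell h)^{(r-1)H}\ell^{H+1/2}=C(\ell h)^{rH+1/2}\le C(\ell h)^\vartheta.
\]

The second line of \eqref{Ito} contributes
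\begin{equation}\label{second order}
h^{2H}\sum_\pp\int_0^{\bar t/h}w_\pp(u)\,\Sigma_u\Big[a(X)f^{(o)}\big(X+I(e_{-u})\big)I(\bk_\pp^u)\Big]\,du,
\end{equation}
where $\Sigma_u$ is formed with the grid $\mathbb G-uh$ and the horizon $\bar t-uh$. We approximate $\Sigma_u[\cdots]$ in three steps, each with an error of at most
\begin{equation}\label{step error}
C(\ell/\ell_u)^{r_\pp}(\ell_uh)^{\vartheta-2H}.
\end{equation}

First, we expand $f^{(o)}$ around $X$ and keep the terms of order $l$ with $(o+l)H<\gamma$. If $l_*\ge0$ is the first omitted order, the remainder has norm at most $C(\ell/\ell_u)^{r_\pp}(\ell_uh)^{(r_\pp+l_*)H}$. This is bounded by \eqref{step error}, because $(r_\pp+l_*)H\ge\vartheta-2H$ and $\ell_uh\le1$.

Second, we apply the induction hypothesis at the scale $\ell_u$ to each retained term
\[
\Sigma_u\big[(af^{(o+l)})(X)\,I(\bk_\pp^u,e_{-u}^{\times l})\big].
\]
We use the parameters $r'=r_\pp+l$ and $\gamma'=\gamma-(o+l)H$. This is allowed, since $r'=r-2$ when $o=l=0$. As $r'H+\gamma'=\vartheta-2H$, Lemma~\ref{lemma kernels} (a) bounds the error by \eqref{step error}. We obtain the terms
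\[
h^{2(j-1)H}\int_0^{(\bar t-uh)^+}\Big(\cD_{j-1}[\bk_\pp^u,e_{-u}^{\times l}](af^{(o+l)})\Big)(X_t)\,dt,\qquad rH\le2jH<\vartheta.
\]
They vanish for $u>\bar t/h$, so we may now let $u$ range over $(0,\infty)$. They also vanish for $l\ge l_*$.

Third, we replace the upper limit $(\bar t-uh)^+$ by $\bar t$. By \eqref{operator bound}, this costs at most
\[
C(1\wedge\ell_uh)(\ell/\ell_u)^{r_\pp}(\ell_uh)^{2(j-1)H}.
\]
Since $0<\vartheta-2jH\le1$, this is bounded by \eqref{step error} for all $u>0$.

By \eqref{rec1}, these steps turn \eqref{second order} into the asserted expansion. As $\vartheta<r$, Lemma~\ref{lemma kernels} (c) shows that the integral of \eqref{step error} against $h^{2H}|w_\pp(u)|\,du$ is at most $C(\ell h)^\vartheta$.
\end{proof}

In the sequel, $J:=2q+3$, and $\mu(f):=\int_0^1f(V_t)\,dt$ is the occupation measure of $V$.

\begin{lemma}\label{lemma statistics}
For $r\in\{0,2,3\}$ and $f\in C_b^\infty(\bR)$,
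\begin{equation}\label{T expansion}
T_{n,r}(f)=\sum_{j=j_r}^{j_r+q-1}2^{-2jHn}\cL_{r,j}(f)+\cE_{n,r}(f),\qquad\|\cE_{n,r}(f)\|_*\le C2^{-(rH+1/2)n}\|f\|_{C^J}.
\end{equation}
Here $\cL_{r,j}(f)=\sum_{l\le J}\int_0^1p_{r,j,l}(X_t)f^{(l)}(V_t)\,dt$ with bounded functions $p_{r,j,l}$ that do not depend on $n$. On $\Omega_L$, the leading terms are
\[
\cL_{0,0}(f)=\mu(f),\qquad\cL_{2,1}(f)=c_2(H)\mu(\alpha f),\qquad\cL_{3,2}(f)=c_3(H)\mu(\beta f).
\]
\end{lemma}

\begin{proof}
Let $h=2^{-n}$, $t=ih$ and $\psi:=\one_{[0,1)}-\one_{[1,2)}$. Then
\[
A_{n,i}-A_{n,i-1}=\int_0^2\psi(v)g\big(X_t+I_t(e_v)\big)\,dv,\qquad\frac{A_{n,i-1}+A_{n,i}}2=\frac12\int_0^2g\big(X_t+I_t(e_v)\big)\,dv.
\]
Since $\int\psi=0$, Taylor's formula represents the $i$th summand in \eqref{statistics} as a finite sum of terms
\[
F(X_t)\int I_t(e_{v_1},\dots,e_{v_{r'}})\,\varrho(dv),\qquad r\le r'<r+\frac1{2H},
\]
plus a remainder of order $h^{rH+1/2}\|f\|_{C^J}$ in $L^2$. Here $\varrho$ is a finite signed measure on $[0,2]^{r'}$ that does not depend on $h$. The function $F$ is the product of $f^{(l)}\circ g$, for some $l\le r'-r$, and derivatives of $g$. Adding the summands with $i=0,1$ changes $T_{n,r}(f)$ by $\cO(h^{rH+1})$. Now we apply Proposition~\ref{prop expansion} with $\ell=2$ and $\gamma=\frac12-(r'-r)H$. Only indices with $r\le2j<r+1/(2H)\le r+2q$ occur, and \eqref{T expansion} follows.

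We turn to the leading terms. The formula for $\cL_{0,0}$ is clear. Put
\[
k:=\int_0^2\psi(v)e_v\,dv=\psi*K,\qquad\bar k:=\frac12\int_0^2e_v\,dv,\qquad\Lambda(u):=\int_0^\infty k(v)K(v-u)\,dv.
\]
With the convention $\wh f(\lambda)=\int f(u)e^{-\ii\lambda u}\,du$, we have $\wh\psi(\lambda)=\ii e^{-\ii\lambda}\Psi(\lambda)$. The transform of $K(u)e^{-\delta u}$ is $(\delta+\ii\lambda)^{-H-1/2}$. Applying Plancherel's theorem and letting $\delta\downarrow0$, we get
\begin{equation}\label{Fourier}
\wh k(\lambda)=\wh\psi(\lambda)(\ii\lambda)^{-H-1/2},\qquad\Lambda(u)=\frac1{2\pi}\int_\bR\frac{\wh\psi(\lambda)e^{\ii\lambda u}}{|\lambda|^{2H+1}}\,d\lambda,\qquad|e_v|_2^2=\frac1\pi\int_\bR\frac{1-\cos\lambda v}{|\lambda|^{2H+1}}\,d\lambda
\end{equation}
for $v\ge0$, with absolutely convergent integrals. In particular, $|k|_2^2=c_2(H)$. Since $\Psi$ is odd, $\Lambda(2-u)=-\Lambda(u)$. Moreover, $\langle k,e_v\rangle=\Lambda(v)-\Lambda(0)$ and $\int\psi\Lambda=c_2(H)$. These facts and \eqref{Fourier} give
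\begin{equation}\label{three identities}
\langle k,\bar k\rangle=-\Lambda(0),\qquad\int\psi(v)|e_v|_2^2\,dv=-2\Lambda(0),\qquad\int\psi(v)\langle k,e_v\rangle^2\,dv=-2c_2(H)\Lambda(0).
\end{equation}

The recursion \eqref{rec1} yields $\cD_1[k_1]F=\langle k_1,K\rangle aF'$ and $\cD_1[k_1,k_2]F=\langle k_1,k_2\rangle aF$, where $\langle k_1,K\rangle$ denotes the convergent integral $\int_0^\infty k_1K$. For $r=2$, the term with $r'=2$ is $f(g)(g')^2I(k)^2$, so the formula for $\cL_{2,1}$ follows. One more application of \eqref{rec1} gives
\[
\cD_2[k_1,k_2,k_3,k_4]F=\big(\langle k_1,k_2\rangle\langle k_3,k_4\rangle+\langle k_1,k_3\rangle\langle k_2,k_4\rangle+\langle k_1,k_4\rangle\langle k_2,k_3\rangle\big)a^2F.
\]
Using $\langle k^u,K\rangle=\Lambda(u)$ and $\langle k^u,K+e_{-u}\rangle=\int_u^\infty kK$, we also obtain
\begin{align*}
\cD_2[k,k,k]F&=3\int_0^\infty k(u)^2\Big(\Lambda(u)\,a(aF)'+\langle k^u,e_{-u}\rangle a^2F'\Big)\,du+3a^2F'\int_0^\infty k(u)K(u)|k^u|_2^2\,du\\
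&=3aa'F\int_0^\infty k^2\Lambda+3c_2(H)\Lambda(0)\,a^2F'.
\end{align*}

For $r=3$, the terms with $r'\le4$ are
\[
f(g)(g')^3I(k)^3+f'(g)(g')^4I(\bar k)I(k)^3+\frac32f(g)(g')^2g''\,I(k)^2\int\psi(v)I(e_v)^2\,dv.
\]
Let $F:=f(g)(g')^3$, so that $F'=f'(g)(g')^4+3f(g)(g')^2g''$. By \eqref{three identities}, applying $\cD_2$ to the last two terms gives
\[
-3c_2(H)\Lambda(0)\,a^2f'(g)(g')^4-9c_2(H)\Lambda(0)\,a^2f(g)(g')^2g''=-3c_2(H)\Lambda(0)\,a^2F'.
\]
This cancels the second part of $\cD_2[k,k,k]F$. Hence $\cL_{3,2}(f)=3\mu(\beta f)\int_0^\infty k^2\Lambda$.

It remains to evaluate the constant. With $\lambda_3:=-\lambda_1-\lambda_2$, we get from \eqref{Fourier} that
\[
\int_0^\infty k^2\Lambda=\frac1{4\pi^2}\iint_{\bR^2}\frac{-\ii\,\Psi(\lambda_1)\Psi(\lambda_2)\Psi(\lambda_3)}{(\ii\lambda_1)^{H+1/2}(\ii\lambda_2)^{H+1/2}|\lambda_3|^{2H+1}}\,d\lambda_1\,d\lambda_2.
\]
The integral converges absolutely, because $|\wh k|*|\wh k|$ is bounded. We may replace the integrand by its real part, which vanishes if $\lambda_1\lambda_2<0$. If $\lambda_1,\lambda_2>0$, the integrand is the one in \eqref{constants} multiplied by $\ii e^{-\ii\pi(H+1/2)}=e^{-\ii\pi H}$. The negative quadrant gives the complex conjugate. Thus $3\int k^2\Lambda=c_3(H)$.
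\end{proof}

From now on, constants in almost sure statements may depend on the path. We write $d=d_n$ and $\|p\|_\cV:=\sup_\cV|p|$.

\begin{lemma}\label{lemma uniform}
Almost surely on $\Omega_L$, the interval $\cV$ has positive length and $\wh H_n-H=\cO(n^22^{-n/2})$. Moreover, with $\Delta_n:=n^3d^{4q+10}2^{-n/2}$, we have for all large $n$ and all polynomials $p$ of degree at most $2d$,
\[
|\wt T_{n,0}(p)-\mu(p)|+|\wt T_{n,2}(p)-\mu(\alpha p)|+2^{-Hn}|\wt T_{n,3}(p)-\mu(\beta p)|\le C\Delta_n\|p\|_\cV.
\]
\end{lemma}

\begin{proof}
By \eqref{T expansion}, the random variables
\[
\Xi_n:=\sum_{r\in\{0,2,3\}}2^{(rH+1/2)n}\int_\bR\big|\cE_{n,r}(e^{\ii\lambda\,\cdot})\big|(1+|\lambda|)^{-J-2}\,d\lambda
\]
satisfy $\|\Xi_n\|_*\le C$. By the Borel--Cantelli lemma, $\Xi_n\le n^2$ eventually. The linear functional $\cE_{n,r}$ involves only the derivatives of order at most $J$ on $\cV$. Given a smooth $f$, we extend $f|_\cV$ by its Taylor polynomials of degree $J+2$ at the endpoints, multiply by a cutoff function, and apply Fourier inversion. This gives, simultaneously for all smooth $f$,
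\begin{equation}\label{uniform error}
|\cE_{n,r}(f)|\le Cn^22^{-(rH+1/2)n}\|f\|_{C^{J+2}(\cV)}.
\end{equation}

Let $z:=2^{2H}>1$. Then $z^nT_{n,2}(1)\to c_2(H)\mu(\alpha)$. This limit is positive, because $\alpha(V_t)\ge0$ and $\alpha(V_0)>0$. So $V$ is not constant, and $T_{n-1,2}(1)/T_{n,2}(1)\to z$. Let $P_n$ be $z^n$ times the polynomial in Definition~\ref{def estimator} (a). Its coefficients converge to those of $y\mapsto c_2(H)\mu(\alpha)\prod_{j=1}^q(z-y^j)$, which has a simple zero at $y=z$. As $\Theta-z^j$ annihilates the sequence $z^{-jn}$, we have $P_n(z)=\cO(n^22^{-n/2})$. For large $n$, the polynomial $P_n$ therefore has exactly one root in a fixed neighborhood of $z$. This root is $\wh z_n$, and $\wh z_n-z=\cO(n^22^{-n/2})$.

Suppose that $\wh z_n$ and $\wh H_n$ are replaced by $z$ and $H$ in the definition of $\wt T_{n,r}(f)$. Then all terms with $j>j_r$ in \eqref{T expansion} are annihilated. By \eqref{uniform error}, the result differs from $\cL_{r,j_r}(f)/c_r(H)$ by at most
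\[
Cn^22^{((2j_r-r)H-1/2)n}\|f\|_{C^{J+2}(\cV)}.
\]
Note that $2j_r-r$ equals $0$ for $r=0,2$ and $1$ for $r=3$. Since $z^{j_rn}|T_{n,r}(f)|\le C\|f\|_{C^{J+2}(\cV)}$, the replacement itself causes an error of at most $Cn|\wh z_n-z|\,\|f\|_{C^{J+2}(\cV)}$. Finally, Markov's inequality $\|p'\|_\cV\le2(\deg p)^2\|p\|_\cV/|\cV|$ \cite{DL} gives $\|p\|_{C^{J+2}(\cV)}\le Cd^{4q+10}\|p\|_\cV$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
Let $p$ be a polynomial of degree at most $d$, and choose $t_*$ with $|p(V_{t_*})|=\|p\|_\cV$. By Markov's inequality and the H\"older continuity of $V$ of order $H/2$, we have $|p(V_t)|\ge\|p\|_\cV/2$ whenever $|t-t_*|\le cd^{-4/H}$. As $4/H\le16q$, it follows that $\mu(p^2)\ge cd^{-16q}\|p\|_\cV^2$. Since $d^{16q}\Delta_n\to0$, Lemma~\ref{lemma uniform} gives, for large $n$ and all such $p$,
\begin{equation}\label{coercive}
\wt T_{n,0}(p^2)\ge cd^{-16q}\|p\|_\cV^2.
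\end{equation}
In particular, the linear systems in Definition~\ref{def estimator} (c) have unique solutions.

By Jackson's theorem \cite{DL}, a smooth function on $\cV$ can be approximated in $C^1(\cV)$ by polynomials of degree $d$ with an error that decays faster than every power of $d$. So there are polynomials $\beta_d$ of degree at most $d$ with $\|\beta-\beta_d\|_{C^1(\cV)}=\cO(2^{-n})$. For $p:=\wh\beta_n-\beta_d$, Lemma~\ref{lemma uniform} yields
\[
\wt T_{n,0}(p^2)=\wt T_{n,3}(p)-\wt T_{n,0}(\beta_dp)\le\mu\big((\beta-\beta_d)p\big)+C2^{Hn}\Delta_n\|p\|_\cV\le C2^{Hn}\Delta_n\|p\|_\cV.
\]
Together with \eqref{coercive}, this gives $\|\wh\beta_n-\beta\|_\cV\le C2^{Hn}d^{16q}\Delta_n$. The same argument, followed by Markov's inequality, gives $\|\wh\alpha_n-\alpha\|_{C^1(\cV)}\le Cd^{16q+2}\Delta_n$. As $20q+12<40q$, we have
\[
d^{16q+2}\Delta_n=n^3d^{20q+12}2^{-n/2}=\cO\big(2^{-(1/2-\varepsilon)n}\big).
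\]
This proves the assertions on $\alpha$ and $\beta$, and \eqref{main rate} follows from \eqref{kappa formula}.
\end{proof}

\section{Proof of Theorem \ref{thm prices}}\label{sec prices}

Let $\chi:=2H+2$ in the general case and $\chi:=2H+1$ in the independent case. For $n\le m$, put $h:=2^{-n}$, $\delta:=2^{-(m-n)/2}$, and
\[
y_l:=2^n\big(\log S_{l2^{-m}}-\log S_{(l-1)2^{-m}}\big)^2,\qquad\wh A_i:=\sum_{l\in\mathcal B_i}y_l,
\]
where $\mathcal B_i$ consists of the $\delta^{-2}$ indices with $(i-1)h<l2^{-m}\le ih$. By It\^o's formula and the Burkholder--Davis--Gundy inequality, applied to the price stopped at $\tau_L$,
\begin{equation}\label{RV error}
\big\|(\wh A_i-A_{n,i})\one_{\Omega_L}\big\|_p\le C\delta\qquad\text{for all }p\ge2.
\end{equation}
In the independent case, we condition on $\mathscr G:=\sigma(X,b,W)$. The conditional law of $\log(S/S_0)$ is equivalent to that of $\int\sqrt V\,dB$. As the theorem is an almost sure statement, we may and do drop the drift of $\log S$ in this case.

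\begin{lemma}\label{lemma prices}
If $m\ge\chi n$, there are statistics $T^S_{n,r}(f)$ of the observed prices such that
\[
\|T^S_{n,r}(f)-T_{n,r}(f)\|_*\le Ch^{rH+1/2}\|f\|_{C^J},\qquad r\in\{0,2,3\}.
\]
They are linear combinations of the derivatives of $f$ of order at most $J$ at the points $(\wh A_{i-1}+\wh A_i)/2$, and their construction does not involve $H$.
\end{lemma}

\begin{proof}
Let $\|f\|_{C^J}\le1$ and $F(x,x'):=f(\frac{x+x'}2)(x'-x)^r$. In the general case, we have $\delta\le h^{H+1/2}$, and we take $T^S_{n,r}(f):=h\sum_iF(\wh A_{i-1},\wh A_i)$. By \eqref{increments} and \eqref{RV error}, each summand changes by $\cO(\delta h^{(r-1)^+H})$ in the norm $\|\cdot\|_*$, which suffices.

In the independent case, we only have $\delta\le h^H$, and the bias must be removed. Given $\mathscr G$, the $y_l$ are independent, and $y_l$ is a $\chi^2_1$-variable multiplied by a number $v_l$. We have $\sum_{l\in\mathcal B_i}v_l=A_{n,i}$, and $v_l\le C\delta^2$ on $\Omega_L$. Introduce formal variables $\xi_l$, and let $\mathsf E$ be the linear functional on polynomials in these variables given by $\mathsf E\prod_l\xi_l^{p_l}:=\prod_l1/(2p_l-1)!!$. Since $\bE[y_l^p|\mathscr G]=(2p-1)!!\,v_l^p$, every polynomial $\Pi$ satisfies
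\begin{equation}\label{unbiased}
\bE\big[\mathsf E\,\Pi((\xi_ly_l)_l)\,\big|\,\mathscr G\big]=\Pi((v_l)_l).
\end{equation}
Define
\[
\omega_{i,p}:=\frac1{p!}\,\mathsf E\Big(\sum_{l\in\mathcal B_i}(\xi_l-1)y_l\Big)^p,\qquad\wh F_i:=\sum_{p+p'<J}\partial_1^p\partial_2^{p'}F(\wh A_{i-1},\wh A_i)\,\omega_{i-1,p}\,\omega_{i,p'},
\]
and $T^S_{n,r}(f):=h\sum_i\wh F_i$. As $\mathsf E(\xi_l-1)=0$, only products in which every index is repeated contribute to $\omega_{i,p}$. Hence $|\omega_{i,p}|\le C(\sum_{l\in\mathcal B_i}y_l^2)^{p/2}$. On $\Omega_L$, this is $\cO(\delta^p)$ in every moment norm.

If $F$ were a polynomial of degree less than $J$, Taylor's formula and \eqref{unbiased} would give $\bE[\wh F_i|\mathscr G]=F(A_{n,i-1},A_{n,i})$. We apply this observation to the Taylor polynomial of degree $J-1$ of $F$ at the $\mathscr G$-measurable point $(A_{n,i-1},A_{n,i})$. By \eqref{RV error}, a derivative of order $p$ of the Taylor remainder is $\cO(\delta^{J-p})$ at $(\wh A_{i-1},\wh A_i)$, again in every moment norm. Thus
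\[
\big\|\bE[\wh F_i|\mathscr G]-F(A_{n,i-1},A_{n,i})\big\|_*\le C\delta^J\le Ch^{(2q+3)H}\le Ch^{3H+1/2}.
\]
Furthermore, a derivative of order $p$ of $F$ is $\cO(h^{(r-p)^+H})$ at $(\wh A_{i-1},\wh A_i)$, so that $\|\wh F_i\|_*\le Ch^{rH}$. Given $\mathscr G$, the variables $\wh F_i$ and $\wh F_{i'}$ are independent for $|i-i'|\ge2$. Therefore $\|h\sum_i(\wh F_i-\bE[\wh F_i|\mathscr G])\|_*\le Ch^{rH+1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm prices}]
We use $T^S_{n,r}$ in place of $T_{n,r}$ in Definition~\ref{def estimator}, keeping $m$ fixed under the shift $\Theta$. By Lemma~\ref{lemma prices}, the expansion \eqref{T expansion} remains valid. For each $n$, there are at most $4n$ integers $m$ with $\chi n\le m\le4n$. The Borel--Cantelli lemma and \eqref{RV error} thus show that, for all large $n$ and all these $m$,
\[
\Xi_n\le n^2\quad\text{and}\quad\max_i|\wh A_i-A_{n,i}|\le2^{-Hn/2}=o(d_n^{-2}).
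\]
Hence \eqref{uniform error} holds at the levels $n-q,\dots,n$ if $\cV$ is replaced by its $d_n^{-2}$-neighborhood. For polynomials of degree at most $2d_n$, Markov's inequality and the Taylor series at the endpoints of $\cV$ give $|p^{(l)}|\le Cd_n^{2l}\|p\|_\cV$ on this neighborhood. So the proofs of Lemma~\ref{lemma uniform} and Theorem~\ref{thm main} apply, uniformly in $m$ with $\chi n\le m\le4(n-q)$.

It remains to choose $n$ from the data. As $\chi<3$, the level $\lfloor m/3\rfloor$ is admissible. It provides an estimator of $H$, and hence an estimator $\wh\chi$ of $\chi$, whose error is exponentially small in $m$. The level $n:=\lfloor m/\wh\chi\rfloor-1$ then satisfies $m/\chi-3\le n\le m/\chi$ for all large $m$. Inserting it into \eqref{main rate} gives the two asserted rates.
\end{proof}

\section{Proofs of Theorems \ref{thm smooth} and \ref{thm lower}}

Both theorems follow from one estimate for the error in the chain rule. Let $H\in(0,1)$, and let $M$ and $X$ be as at the beginning of Section~\ref{sec main}. We will only use \eqref{BDG} and \eqref{increments}. For $\phi\in C_b^\infty(\bR)$, define
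\begin{equation}\label{defect}
R(t):=\phi(X_t)-\phi(x_0)-\int_0^tK(t-s)\phi'(X_s)\,dM_s\quad(t\ge0),\qquad R(t):=0\quad(t<0).
\end{equation}
By Kolmogorov's criterion, we may take $R$ continuous. The next lemma says that $R$ has regularity $2H$. A square-integrable drift has regularity $H+\frac12$ after convolution with $K$, and the two exponents cross at $H=1/2$.

\begin{lemma}\label{lemma defect}
If $\rho\in C_c^\infty(0,2)$ satisfies $\int\rho(v)\,dv=\int v\rho(v)\,dv=0$, then
\[
\Big\|\int R(t-hv)\rho(v)\,dv\Big\|_2\le Ch^{2H}\qquad\text{for all }t\ge0\text{ and }0<h\le1.
\]
\end{lemma}

\begin{proof}
The kernel $k:=\rho*K$ satisfies $|k(u)|\le C(1+u)^{H-5/2}$. By Taylor's formula, \eqref{increments} and the stochastic Fubini theorem, the integral in question equals
\begin{equation}\label{commutator}
\phi'(X_t)I_t(k)-h^{H-1/2}\int_0^tk\Big(\frac{t-s}h\Big)\phi'(X_s)\,dM_s
\end{equation}
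up to $\cO(h^{2H})$ in $L^2$. We write $k=\sum_{i\ge0}k_i$ with $k_0=k\one_{(0,1]}$ and $k_i=k\one_{(2^{i-1},2^i]}$ for $i\ge1$. Then $|k_i|_2\le C2^{i(H-2)}$. With $t_i:=t-2^ih$, the contribution of $k_i$ to \eqref{commutator} is
\[
\big(\phi'(X_t)-\phi'(X_{t_i})\big)I_t(k_i)-h^{H-1/2}\int_0^tk_i\Big(\frac{t-s}h\Big)\big(\phi'(X_s)-\phi'(X_{t_i})\big)\,dM_s.
\]
The integrand is adapted, since it vanishes for $s<t_i$. By H\"older's inequality and \eqref{BDG}, both terms have norm at most $C(2^ih)^Hh^H|k_i|_2\le Ch^{2H}2^{i(2H-2)}$. These bounds are summable.
\end{proof}

We decompose $R$ into adapted dyadic blocks. Choose $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=1$ and vanishing first and second moments, and let $\varphi_j:=2^j\varphi(2^j\cdot)$. Put $R_0:=R*\varphi_0$ and $R_j:=R*(\varphi_j-\varphi_{j-1})$ for $j\ge1$. The processes $R_j$ are smooth and adapted, vanish on $(-\infty,0]$, and sum to $R$ locally uniformly. Write $R_j^{(-1)}(t):=\int_0^tR_j$. Lemma~\ref{lemma defect} applies to $\varphi_0-\varphi_{-1}$, to its derivatives, and to its antiderivative. Hence
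\begin{equation}\label{blocks}
\|R_j^{(l)}(t)\|_2\le C2^{j(l-2H)},\qquad l\in\{-1,0,1,2\},\quad0\le t\le2,
\end{equation}
where the case $j=0$ follows directly from \eqref{BDG}.

For $u\in C^2(\bR)$ vanishing on $(-\infty,0]$, let
\[
\mathsf Du(t):=\frac1{\Gamma(\frac32-H)}\int_0^t(t-s)^{1/2-H}u''(s)\,ds.
\]
Then $K*\mathsf Du=u$, and $\mathsf D$ preserves adaptedness. Its Fourier multiplier is $(\ii\lambda)^{H+1/2}$, whose modulus is at most $2^{j(H+1/2)}(1+4^{-j}\lambda^2)$ for every $j\ge0$. Cutting $u$ off smoothly between the times $1$ and $2$ does not change $\mathsf Du$ on $[0,1]$. So Plancherel's theorem gives
\begin{equation}\label{interpolation}
|\mathsf Du|_{L^2[0,1]}\le C2^{j(H+1/2)}\sum_{l=0}^22^{-jl}|u^{(l)}|_{L^2[0,2]}.
\end{equation}
Let $\mathbb H$ be the space of progressively measurable processes in $L^2(\Omega\times[0,1])$. By \eqref{blocks} and \eqref{interpolation},
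\begin{equation}\label{cost}
\|\mathsf DR_j\|_{\mathbb H}\le C2^{j(1/2-H)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm smooth}]
For $H=1/2$, the assertion is It\^o's formula. Let $H>1/2$. We fix $L$ and alter $\phi$ outside $[-L,L]$ so that $\phi\in C_b^\infty(\bR)$. By \eqref{cost}, the series $\eta^L:=\sum_j\mathsf DR_j$ converges in $\mathbb H$, and $K*\eta^L=R$. For $t\le\tau_L$, the identity \eqref{defect} becomes
\[
\phi(X_t)=\phi(x_0)+\int_0^tK(t-s)\Big(\big(\phi'(X_s)b_s+\eta^L_s\big)\,ds+\phi'(X_s)\sqrt{a(X_s)}\,dW_s\Big).
\]
Convolution with $K$ is injective on $L^2[0,t]$ for every $t$. Hence $\eta^{L+1}=\eta^L$ a.e.\ on $[0,\tau_L]$, and these processes can be pasted together. The resulting drift is almost surely square integrable, because $\tau_L=1$ for all large $L$.
\end{proof}

For $H<1/2$, the bounds \eqref{cost} are not summable. However, on a finite grid, a drift can still reproduce the integral of $R$ exactly.

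\begin{lemma}\label{lemma matching}
Let $H<1/2$. For every $n$, there is $\eta\in\mathbb H$ with $\|\eta\|_{\mathbb H}\le C2^{n(1/2-H)}$ and
\[
\int_0^{i2^{-n}}(K*\eta)(t)\,dt=\int_0^{i2^{-n}}R(t)\,dt,\qquad0\le i\le2^n.
\]
\end{lemma}

\begin{proof}
Fix $\omega\in C_c^\infty(-1,1)$ with $\omega(0)=1$. For $j>n$, let
\[
\omega_j(t):=\sum_{i=1}^{2^n}\omega\big(2^j(t-i2^{-n})\big),\qquad\wt R_j:=\big(\omega_jR_j^{(-1)}\big)'.
\]
The summands of $\omega_j$ have disjoint supports, so $\wt R_j$ and $R_j$ have the same integral over each interval $[0,i2^{-n}]$. The process $\wt R_j$ is adapted and satisfies \eqref{blocks} for $l=0,1,2$. It vanishes outside a deterministic set of measure $2^{n-j+1}$. So \eqref{interpolation} gives
\[
\|\mathsf D\wt R_j\|_{\mathbb H}\le C2^{j(1/2-H)}2^{(n-j)/2}=C2^{n/2-jH}.
\]
By this and \eqref{cost}, the process $\eta:=\sum_{j\le n}\mathsf DR_j+\sum_{j>n}\mathsf D\wt R_j$ has the required properties.
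\end{proof}

We will use F\"ollmer's entropy bound; see \cite[Proposition 1]{Lehec}. For $\eta\in\mathbb H$, the relative entropy of the law of $W+\int_0^\cdot\eta_s\,ds$ with respect to Wiener measure is at most $\frac12\|\eta\|_{\mathbb H}^2$. Let $Z_t:=\int_0^tK(t-s)\,dW_s$. The antiderivative of $Z+K*\eta$ is $K*(W+\int_0^\cdot\eta_s\,ds)$. By Pinsker's inequality, the total variation distance of the laws on $C[0,1]$ therefore satisfies
\begin{equation}\label{TV}
d_{\rm TV}(Z+K*\eta,\,Z)\le\tfrac12\|\eta\|_{\mathbb H}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm lower}]
Choose $\zeta\in C_c^\infty(\bR)$ with $\zeta(0)=\zeta'(0)=0$ and $\zeta''(0)=1$. Let $\phi_\theta(x):=x+\theta\zeta(x)$ for $0\le\theta\le\theta_0$, where $\theta_0\sup|\zeta'|\le1/2$. Let $X^\theta$ solve the Volterra equation with $x_0=0$, $b=0$ and $a=(\phi_\theta')^{-2}$. As $\sqrt a$ is Lipschitz continuous, there is a unique strong solution \cite[Theorem 3.3]{ALP}. As $a\le4$, the estimate \eqref{BDG} holds uniformly in $\theta$ with $M$ stopped only at time $1$. Let $R$ be the process \eqref{defect} for $X^\theta$ and the function $\zeta$. Since $\phi_\theta'(X^\theta)\,dM=dW$, we have
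\[
\phi_\theta(X^\theta)=Z+\theta R\qquad\text{on }[0,1].
\]
By \eqref{increments} and Kolmogorov's criterion, there is $L_0$ such that $\bP(\min_{[0,1]}(Z+\theta R)<-L_0)\le1/8$ for all $\theta\le\theta_0$. Choose a smooth function $G\ge1/2$ with $0<G'\le1$ and $G(x)=x+L_0+1$ for $x\ge-L_0$. Let $\bP_\theta$ be the model with factor $X^\theta$, link function $G\circ\phi_\theta$, and an independent Brownian motion $B$. Then
\[
V=G(Z+\theta R),\qquad V_0=L_0+1,\qquad\alpha=(G')^2\circ G^{-1},\qquad\kappa(V_0)=\theta.
\]
It suffices to show that the laws of the observations under $\bP_0$ and $\bP_{\theta_*}$ have total variation distance at most $1/2$. Indeed, the two error probabilities of the test $\{\wh\theta\ge\theta_*/2\}$ then add up to at least $1/2$.

(a) Outside an event of probability at most $1/8$, the observations equal $\int_0^{i2^{-n}}(L_0+1+Z+\theta R)\,dt$. By Lemma~\ref{lemma matching}, these integrals do not change when $R$ is replaced by $K*\eta$. By \eqref{TV}, the distance between the laws under $\bP_\theta$ and $\bP_0$ is at most $\frac14+C\theta2^{n(1/2-H)}$. For $\theta=\theta_*$ and small $c$, this is at most $1/2$.

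(b) Let $n:=\lfloor m/(2H+1)\rfloor$ and $\bar R:=\sum_{j\le n}R_j$. We compare both models with an intermediate one whose variance process is $G(Z+\theta\bar R)$. By \eqref{cost} and \eqref{TV}, its price law has distance at most $C\theta2^{n(1/2-H)}$ from the one under $\bP_0$.

Given $W$, the logarithmic returns under $\bP_\theta$ are independent with laws $N(-v_l/2,v_l)$, where $v_l\ge2^{-m-1}$ is the integrated variance over the $l$th interval. The same is true in the intermediate model, with values $\bar v_l\ge2^{-m-1}$. The relative entropy of the two conditional laws is at most
\[
\sum_{l=1}^{2^m}(v_l-\bar v_l)^2\Big(\frac1{2v_l\bar v_l}+\frac1{8\bar v_l}\Big)\le C\theta^22^m\int_0^1|R(t)-\bar R(t)|^2\,dt.
\]
By \eqref{blocks}, its expectation is at most $C\theta^22^{m-4Hn}\le C\theta^22^{n(1-2H)}$. By convexity and Pinsker's inequality, the laws of the observed prices under $\bP_\theta$ and $\bP_0$ thus have distance at most $C\theta2^{n(1/2-H)}\le C\theta2^{\frac{1-2H}{4H+2}m}$. Taking $\theta=\theta_*$ with small $c$ completes the proof.
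\end{proof}

\end{document}
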